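# Equal-weight fixed points and strong duality for constrained robust sums

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f_i$, $i\in I$, be real-valued convex functions on $\mathbb R^n$ that depend upper semicontinuously on an index in a compact metric space. We consider the robust sum given by the largest sum of $m$ of them, repetitions being allowed. If the sets of active indices are connected and $m\ge n$, its minimization over any closed convex set satisfies stable strong duality. If these sets have no reduced mod $p$ cohomology below degree $k$, then $m\ge n/k$ suffices. Without topological assumptions, the least $m$ giving stable strong duality is determined, up to a factor $n$, at the points where the subdifferential of the sup-function is a segment. These bounds are sharp.

The proofs rest on a fixed point theorem. A closed-graph correspondence of a compact convex subset of $\mathbb R^n$ into itself, with values satisfying the same cohomological condition, has a point that is the arithmetic mean of $m$ of its images whenever $m\ge n/k$ is a power of $p$. For every $m$ that is not a prime power, this fixed point statement fails for large $k$.

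**Keywords** Partial robust sums · Stable strong duality · Sup-functions · Fixed points of correspondences · Minkowski averages

**Mathematics Subject Classification** 90C46 · 49N15 · 55M20 · 52A20

## 1 Introduction

Following the study of robust sums in [10, 11], Dinh, Goberna, Long and Volle [9] associated with functions $(f_i)_{i\in I}$ and a family $\mathcal H$ of finite subsets of $I$ the *partial robust sum*

$$\sum\nolimits_{i\in I}^{\mathcal H}f_i:=\sup_{J\in\mathcal H}\sum_{j\in J}f_j .$$

They characterized stable strong duality for its constrained minimization by the closedness and convexity of a set built from the epigraphs of the conjugates. Their sufficient conditions for convexity are directedness and concavity in the index [9, Remarks 4 and 6]. For the sup-function they also consider a second dual, made convex by allowing arbitrary weights [9, Section 5.2].

We ask when the unweighted dual is exact in the absence of concavity. We do so for the family $\mathcal H_m$ of $m$-element sets, with real-valued convex functions on $\mathbb R^n$ and a compact index set. Each function is listed $m$ times, so that repetitions are allowed; Corollary 3 treats distinct indices. The robust sum is then $mf$, where $f:=\max_{i\in I}f_i$. For a nonempty closed convex set $A$ and $x^*\in\mathbb R^n$, the primal-dual pair is

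$$(\mathrm{RP}^m_{x^*})\quad \inf_{x\in A}\{mf(x)-\langle x^*,x\rangle\},$$

$$(\mathrm{RD}^m_{x^*})\quad \max_{i_1,\dots,i_m\in I}\ \inf_{x\in A}\Big\{\sum_{j=1}^m f_{i_j}(x)-\langle x^*,x\rangle\Big\}.$$

*Stable strong duality* means that the two values agree for every $x^*$. In game terms, the adversary has an optimal strategy consisting of $m$ equally likely scenarios.

As an illustration, let $I$ be the unit circle, $f_i(x)=\langle i,x\rangle$, and $A$ the unit disc. There is a gap for $m=1$ and none for $m=2$, since every point of the disc is the midpoint of a chord. We prove that this is a general phenomenon (Theorem 4):

> If the set of worst-case indices is connected at every feasible point, stable strong duality holds for all $m\ge n$.

The same is true if every local maximizer of each function $i\mapsto f_i(x)$ is global. Higher connectivity lowers the threshold to $n/k$. For general families, Theorem 5 reduces the existence of an exact $m$ to a condition on subsets of segments, and Theorem 6 bounds the gap, under continuity in the index, by a mountain-pass depth.

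Connectedness cannot be used one point at a time, because no finite Minkowski average of a half circle is convex. We use it through a Kakutani-type theorem for nonconvex values (Theorem 1), which also gives exact equilibria in finite replica economies with connected demand. This theorem has an arithmetic assumption on $m$ that cannot be dropped (Theorem 2). For subdifferentials, however, the assumption disappears.

Table 1 lists the nearest earlier results.

| Paper | Year | Assumption | Terms | Weights | Conclusion |
|---|---|---|---|---|---|
| [15, 13, 8] | 1941–52 | convex, acyclic or contractible sets | $1$ | | exact |
| [7] | 1950 | none on the active sets | $n+1$ | free | exact |
| [24, 3] | 1969–76 | none on the active sets | any $m$ | equal | approximate |
| [20] | 1993 | connected level sets, $n=1$ | $1$ | | exact |
| [12] | 2015 | linear functions indexed by the $k$-skeleton of a polytope | $m\ge n/k$ | equal | exact |

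**Table 1**

The closest is the theorem of Dobbins [12], reproved in [6]: every point of a $km$-polytope is the barycenter of $m$ points of its $k$-faces. It is the linear polyhedral case of Theorem 3, and our induction over the prime factors of $m$ follows his. Joins and Euler classes are used as in work on the topological Tverberg theorem [19, 25, 22]. A prime power dichotomy similar to ours occurs in envy-free division [5]. Kane [16] obtained equal-weight representations on a fixed path-connected set, with a number of terms that depends on the point represented.

Section 2 contains the notation and tools. Section 3 proves the fixed point theorem and shows its limits. Section 4 derives subdifferential formulas without convex hulls, and Section 5 gives the duality theorems with examples showing their sharpness.

## 2 Preliminaries

### 2.1 Basic notations

The norm of $\mathbb R^n$ is Euclidean. We write $\operatorname{co}$, $\operatorname{ri}$ and $\operatorname{bd}$ for convex hull, relative interior and boundary, and $N(C,x)$ for the normal cone. For $M\subset\mathbb R^n$, let

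$$M^{[m]}:=\tfrac1m(\underbrace{M+\dots+M}_{m}).$$

Then $M^{[r]}\subset (M^{[r]})^{[m]}=M^{[rm]}\subset\operatorname{co}M$. The Shapley–Folkman lemma [24] gives

$$m\operatorname{co}M=\underbrace{M+\dots+M}_{m-l}+\,l\operatorname{co}M\qquad(m\ge l\ge n).\tag{1}$$

Whenever the functions $f_i$ appear, we assume:

**(H)** $I$ is a nonempty compact metric space, each $f_i:\mathbb R^n\to\mathbb R$ is convex, and $i\mapsto f_i(x)$ is upper semicontinuous (usc) for each $x$.

Define

$$I(x):=\{i\in I:f_i(x)=f(x)\},\qquad D(x):=\bigcup_{i\in I(x)}\partial f_i(x).$$

By [14, Theorem VI.4.4.2],

$$\partial f(x)=\operatorname{co}D(x).\tag{2}$$

The set

$$\mathcal Z:=\{(x,i,w):i\in I(x),\ w\in\partial f_i(x)\}$$

is described by the inequalities $f_i(u)\ge f(x)+\langle w,u-x\rangle$, $u\in\mathbb R^n$. Hence it is closed. Since $\partial f$ is locally bounded, the part of $\mathcal Z$ over a compact set of points $x$ is compact. In particular, each map $x\mapsto D(x)^{[r]}$ is locally bounded and has closed graph.

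We also use the following fact [2] (see also [1]). For $k<n$, the set

$$\Sigma_k:=\{x:\dim\partial f(x)>k\}\tag{3}$$

has Hausdorff dimension at most $n-k-1$.

### 2.2 The robust dual scheme

The objective of $(\mathrm{RD}^m_{x^*})$ is usc on $I^m$, so its maximum is attained, possibly with value $-\infty$. Weak duality is immediate. We say that *the gap is at most* $\gamma$ if $\inf(\mathrm{RP}^m_{x^*})\le\max(\mathrm{RD}^m_{x^*})+\gamma$.

The first property below is in the spirit of [9, Theorems 2 and 4].

**Property 1** *If $\bar x$ solves $(\mathrm{RP}^m_{x^*})$ and $\partial f(\bar x)=D(\bar x)^{[m]}$, the gap is zero. Conversely, stable strong duality for $A=\mathbb R^n$ implies $\partial f(x)=D(x)^{[m]}$ for all $x$.*

*Proof.* Optimality gives $x^*\in m\partial f(\bar x)+N(A,\bar x)$. Hence $x^*\in\sum_j\partial f_{i_j}(\bar x)+N(A,\bar x)$ for some $i_1,\dots,i_m\in I(\bar x)$. So $\bar x$ minimizes $\sum_jf_{i_j}-x^*$ on $A$, and the minimum is the primal value.

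Conversely, let $v\in\partial f(x)$ and $x^*=mv$. Then $x$ is primal optimal, and a dual optimal tuple satisfies

$$\sum_jf_{i_j}(u)\ge mf(x)+\langle mv,u-x\rangle\quad\text{for all }u.$$

Taking $u=x$ shows that every $i_j$ is active. Thus $mv\in\sum_j\partial f_{i_j}(x)$ and $v\in D(x)^{[m]}$. □

**Property 2** *Let $A_1\subset A_2\subset\cdots$ be nonempty compact convex subsets of $A$ whose union is dense in $A$. If the gap at $x^*$ is at most $\gamma$ for each $A_l$, the same holds for $A$.*

*Proof.* Let $\alpha$ be the primal value on $A$, which we may assume finite. The tuples satisfying $\sum_jf_{i_j}-x^*\ge\alpha-\gamma$ on $A_l$ form a decreasing sequence of nonempty closed subsets of $I^m$. A tuple in their intersection satisfies the inequality on $A$, by continuity. □

*Remark 1* In [9] one has $A=\{x:G(x)\in-S\}$, and the dual also contains a multiplier $\lambda\in S^+$ and a decomposition of $x^*$. Suppose that $\operatorname{epi}_SG$ is closed and convex and that $\mathcal K:=\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda G)^*$ is closed. These conditions involve only the constraints. Then $\mathcal K=\operatorname{epi}\delta_A^*$ by [9, Property 2], and the Moreau–Rockafellar formula gives

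$$\operatorname{epi}\Big(\sum_jf_{i_j}+\delta_A\Big)^*=\sum_j\operatorname{epi}f_{i_j}^*+\mathcal K .$$

So the dual of [9] is attained and has the same value as $(\mathrm{RD}^m_{x^*})$. In this setting, our strong duality theorems prove that the qualifying set of [9, Theorem 2] is closed and convex.

### 2.3 Topological tools

Let $p$ be a prime, and let $H^*$ denote Čech cohomology with coefficients in $\mathbb F_p$. A compact metric space is *acyclic below $k$ (mod $p$)*, where $k\ge1$, if it is nonempty and its reduced cohomology vanishes in degrees $0,\dots,k-1$.

For $k=1$ this means nonempty and connected, whatever $p$ is. The $k$-skeleton of a contractible finite cell complex is $(k-1)$-connected, hence acyclic below $k$ for every $p$.

We count $1$ as a power of every prime, and put $U_m:=\{t\in\mathbb R^m:\sum_jt_j=0\}$. We need four known facts.

**(T1)** (Vietoris–Begle [23, Theorem 6.9.15].) Let $\rho:Y\to X$ be a continuous map of compact metric spaces whose fibers are acyclic below $l$. Then $\rho^*:H^j(X)\to H^j(Y)$ is bijective for $j<l$ and injective for $j=l$. By the five lemma, $H^j(X,X_0)\to H^j(Y,\rho^{-1}X_0)$ is injective for $j\le l$ and closed $X_0\subset X$.

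**(T2)** If $Z$ is acyclic below $k$, its $q$-fold join $Z^{*q}$ is acyclic below $kq+q-1$. This is the Künneth formula for joins. Points of $Z^{*q}$ are written $\bigoplus_jt_jz_j$, with $t_j\ge0$ and $\sum_jt_j=1$.

**(T3)** (See [25, 22].) Let $q=p^s$ and let $\Gamma=(\mathbb Z/p)^s$ permute the coordinates of $\mathbb R^q=\mathbb R^\Gamma$ by translation. The group $\Gamma$ acts freely on $E:=(S^{2q-1})^s$, and the vector bundle $(E\times U_q)/\Gamma\to E/\Gamma$ has a nonzero mod $p$ Euler class $\epsilon\in H^{q-1}(E/\Gamma)$.

Indeed, $U_q$ is a sum of nontrivial characters, complex for odd $p$ and real for $p=2$. So $\epsilon$ is a product of fewer than $q$ nonzero linear forms in the polynomial generators of $H^*(E/\Gamma)$.

**(T4)** (Özaydin [19]; see also [18].) If $m$ is not a prime power, every finite simplicial complex of dimension at most $m-1$ with a free simplicial action of the symmetric group $\mathfrak S_m$ admits a continuous equivariant map to the unit sphere of $U_m$.

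## 3 Fixed points with equal weights

**Theorem 1 (Equal-weight variational inequality)** *Let $C\subset\mathbb R^n$ be nonempty, compact and convex. Let $Z$ be a compact metric space, and let $\pi:Z\to C$ and $h:Z\to\mathbb R^n$ be continuous. Assume that every fiber of $\pi$ is acyclic below $k$ mod $p$. If $q$ is a power of $p$ and $\dim C\le kq$, there are $x\in C$ and $z_1,\dots,z_q\in\pi^{-1}(x)$ such that*

$$\frac1q\sum_{j=1}^qh(z_j)\in N(C,x).$$

*Proof.* The case of a singleton is trivial. Otherwise, translate $C$ to contain the origin, replace $\mathbb R^n$ by the span of $C$, and project $h$ orthogonally onto that span. We may thus assume $1\le n\le kq$.

Let $P_C$ be the metric projection onto $C$. Choose $R$ with $\|x+h(z)\|\le R-1$ for all $x\in C$ and $z\in Z$. Let $B$ be the closed ball of radius $R$ about the origin.

*Step 1: the test maps.* Let $W\subset B\times Z^{*q}$ be the compact set of pairs $(y,\bigoplus_jt_jz_j)$ with $\pi(z_j)=P_C(y)$ for all $j$. The group $\Gamma$ of (T3) acts on $W$ by permuting the factors of the join. Define $a:W\to\mathbb R^n$ and $b:W\to U_q$ by

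$$a:=y-P_C(y)-\sum_jt_jh(z_j),\qquad b:=\Big(t_j-\frac1q\Big)_{j=1}^q .$$

The map $a$ is invariant and $b$ is equivariant. Since $y-P_C(y)\in N(C,P_C(y))$, a common zero of $a$ and $b$ proves the theorem.

Suppose that there is none. By compactness, there is $\delta\in(0,1]$ such that $b\ne0$ wherever $\|a\|\le\delta$.

*Step 2: a nonzero class.* Put $\widetilde W:=(W\times E)/\Gamma$. Let $\rho:\widetilde W\to B\times(E/\Gamma)$ be the natural map, and let $W_0:=\rho^{-1}(\operatorname{bd}B\times E/\Gamma)$.

Since $\Gamma$ acts freely on $E$, each fiber of $\rho$ is the $q$-fold join of a fiber of $\pi$. By (T2), it is acyclic below $kq+q-1$.

Let $\omega$ generate $H^n(B,\operatorname{bd}B)$. The class $\omega\times\epsilon$ is nonzero and has degree $n+q-1\le kq+q-1$. So (T1) gives

$$\rho^*(\omega\times\epsilon)=\omega'\smile\epsilon'\ne0,\tag{4}$$

where $\omega'\in H^n(\widetilde W,W_0)$ and $\epsilon'\in H^{q-1}(\widetilde W)$ are the pullbacks of $\omega$ and $\epsilon$.

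*Step 3: the same class vanishes.* The map $a$ descends to $\widetilde W$. The closed sets $W_1:=\{\|a\|\ge\delta\}$ and $W_2:=\{\|a\|\le\delta\}$ cover $\widetilde W$.

If $\|y\|=R$, then $\langle a,y\rangle\ge R$, so every point of the segment $[y,a]$ has norm at least $1$. Hence $W_0\subset W_1$, and $y$ and $a$ are homotopic as maps of pairs

$$(\widetilde W,W_0)\longrightarrow\big(2B,\ \{v\in2B:\|v\|\ge\delta\}\big).$$

The inclusion of $(B,\operatorname{bd}B)$ in the latter pair induces an isomorphism in cohomology. Therefore $\omega'$ is a pullback under $a$, and so it comes from $H^n(\widetilde W,W_1)$.

Over $W_2$, the map $b$ is a nowhere vanishing section of the pullback of the bundle in (T3). Hence $\epsilon'$ vanishes on $W_2$ and comes from $H^{q-1}(\widetilde W,W_2)$.

Thus $\omega'\smile\epsilon'$ comes from $H^{n+q-1}(\widetilde W,W_1\cup W_2)=0$, contradicting (4). □

**Corollary 1 (Fixed point theorem)** *Let $C\subset\mathbb R^n$ be nonempty, compact and convex. Let $T:C\rightrightarrows C$ have closed graph and values acyclic below $k$ mod $p$. If $m$ is divisible by a power $q$ of $p$ with $kq\ge n$, there is $x\in C$ with $x\in T(x)^{[m]}$.*

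*Proof.* Apply Theorem 1 to the graph of $T$, with $h(x,z)=z-x$. We obtain $\bar z\in T(x)^{[q]}\subset C$ with $\bar z-x\in N(C,x)$. So $x=\bar z\in T(x)^{[m]}$. □

For connected values, Corollary 1 covers every $m$ with a prime power divisor $q\ge n$. This includes some $m<2n$, and all but finitely many $m$.

For nonconvex economies, the classical results give approximate equilibria with finitely many agents [24] and exact ones with a continuum [4]. With connected demand, finitely many replicas suffice for an exact equilibrium.

**Corollary 2 (Equilibria of replica economies)** *Let $\Delta\subset\mathbb R^{n+1}$ be the simplex of prices. Let the excess demand correspondences $T_1,\dots,T_s:\Delta\rightrightarrows\mathbb R^{n+1}$ have compact graphs and nonempty connected values, and assume $\langle x,z\rangle\le0$ for $z\in T_l(x)$. If $m$ has a prime power divisor $q\ge n$, there are $x\in\Delta$ and $z_{lj}\in T_l(x)$ such that*

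$$\sum_{l=1}^s\sum_{j=1}^mz_{lj}\le0 .$$

*Proof.* Apply Theorem 1 to the graph of $T_1\times\dots\times T_s$, with $h$ the sum of the excess demands. The resulting mean $\bar h$ satisfies $\langle\bar h,x'\rangle\le\langle\bar h,x\rangle\le0$ for all $x'\in\Delta$. Hence $\bar h\le0$. Repeat each choice $m/q$ times. □

Neither assumption on $m$ in Corollary 1 can be omitted.

**Theorem 2 (Limits of the fixed point theorem)** *Assume one of the following:*

*(a) $n>km$;*

*(b) $m$ is not a prime power, $k\ge2m$, and $n=km$.*

*Then there are a closed ball $C\subset\mathbb R^n$ and a correspondence $T:C\rightrightarrows C$ with closed graph, whose values are homeomorphic to $(k-1)$-connected polyhedra, such that $x\notin T(x)^{[m]}$ for all $x\in C$.*

*Proof.* Let $P$ be a polytope with $0$ in its interior, and let $K$ be its $k$-skeleton. Let $K_x$ be the set of maximizers of $\langle x,\cdot\rangle$ on $K$, which is the $k$-skeleton of a face of $P$. It suffices to find $P$ and a continuous injection $g:K\to\mathbb R^n$ such that

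$$\langle x,g(y)\rangle\ge0\ \text{ for all }x\text{ and }y\in K_x,\qquad 0\notin g(K)^{[m]}.\tag{5}$$

Indeed, put $T(x):=-g(K_x)$ on a large ball. If $x\in T(x)^{[m]}$, the first condition gives $x=0$, which the second excludes.

*(a)* Take $P=[0,1]^n-\frac1{2m}\mathbf 1$, where $\mathbf 1=(1,\dots,1)$, and $g(y)=y$. A sum of $m$ points of the $k$-skeleton of $[0,1]^n$ has at most $km<n$ noninteger coordinates. So it differs from $\frac12\mathbf 1$, and (5) holds.

*(b)* Let $P$ be a simplex containing the unit ball. Since $(m-1)(k+1)\le n$, any $m-1$ points of $K$ lie in a common facet. Therefore

$$\text{every convex combination of }m-1\text{ points of }K\text{ has norm at least }1.\tag{6}$$

We shall perturb $K$ so that each of its points occurs in at most one representation of $0$ as a convex combination of $m$ points. We then rescale the points so that no such representation has equal weights.

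*Step 1: general position.* Subdivide $K$ into simplices of diameter at most $1/10$, with vertex set $V$. Let $\hat y\in\mathbb R^V$ be the vector of barycentric coordinates of $y\in K$. Call a vector of $\mathbb R^V$ *sparse* if it has at most $k+1$ nonzero coordinates.

Choose a linear map $\Lambda:\mathbb R^V\to\mathbb R^n$ with $\|\Lambda\hat v-v\|<1/10$ for $v\in V$, such that:

- **(G1)** every nonzero vector of $\ker\Lambda$ has more than $n$ nonzero coordinates;
- **(G2)** if $u=u_1+u_2+\dots+u_m$ and $u'=u_1+u_2'+\dots+u_m'$ belong to $\ker\Lambda$ and all summands are sparse, then $u$ and $u'$ are linearly dependent.

Almost every $\Lambda$ satisfies (G1). For (G2), the pairs $(u,u')$ having such decompositions form a finite union of linear subspaces of dimension at most

$$(2m-1)(k+1)=2n+2m-1-k<2n.$$

For an independent pair, the equations $\Lambda u=\Lambda u'=0$ impose $2n$ independent conditions on $\Lambda$. So the maps violating (G2) lie in finitely many smooth images of manifolds of dimension less than $n|V|$. They form a null set, and the choice is possible. Note that $\|\Lambda\hat y-y\|\le1/10$ for all $y\in K$.

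*Step 2: the weighted representations of zero.* For $\nu=\bigoplus_jt_jy_j\in K^{*m}$, put $u(\nu):=\sum_jt_j\hat y_j$, and define

$$Y:=\{\nu\in K^{*m}:\Lambda u(\nu)=0\}.$$

If $\nu\in Y$, then $\|\sum_jt_jy_j\|\le1/10$. By (6), every $t_j$ is positive. Replacing $y_i$ by $y_j$ and using (6) again gives $\|y_i-y_j\|\ge9/10$ for $i\neq j$. In particular, $\mathfrak S_m$ acts freely on $Y$.

The supports of the $\hat y_j$ have diameter at most $1/10$ and mutual distances at least $7/10$. So $u(\nu)$ determines $\nu\in Y$ up to permutation.

On each simplex of the subdivided join, $u$ is affine, with values supported in a fixed set of at most $m(k+1)=n+m$ vertices. By (G1), the vectors of $\ker\Lambda$ supported there form a space of dimension at most $m$. The coordinates of $u(\nu)$ sum to $1$, and $u$ is finite-to-one on $Y$. Hence $Y$ is a polytopal complex of dimension at most $m-1$. Applying (T4) to its barycentric subdivision gives a continuous equivariant map $\phi:Y\to U_m\setminus\{0\}$.

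Suppose that $\nu,\nu'\in Y$ share a point, say $y_i=y'_j$. Apply (G2) to $u(\nu)$ and $(t_i/t_j')u(\nu')$. These vectors are proportional, so $u(\nu)=u(\nu')$. Thus $\nu'$ is obtained from $\nu$ by a permutation taking position $i$ to position $j$.

*Step 3: rescaling.* By the last observation and the equivariance of $\phi$, the formula

$$\theta(y_j(\nu)):=\log t_j(\nu)+\phi_j(\nu)\qquad(\nu\in Y,\ 1\le j\le m)$$

defines a function on a compact subset of $K$. It is continuous, because $(\nu,j)\mapsto y_j(\nu)$ is a quotient map onto that subset. Extend $\theta$ continuously to $K$ and put

$$g(y):=e^{\theta(y)}\Lambda\hat y .$$

Since $2(k+1)\le n$, (G1) shows that $g$ is injective. For $y\in K_x$ we have $\langle x,y\rangle\ge\|x\|$, which gives the first condition in (5).

Finally, suppose that $\sum_jg(y_j)=0$. Taking $t_j$ proportional to $e^{\theta(y_j)}$ gives a point $\nu=\bigoplus_jt_jy_j\in Y$. Then $\phi_j(\nu)=\theta(y_j)-\log t_j$ does not depend on $j$. Since $\phi(\nu)\in U_m$, this forces $\phi(\nu)=0$, a contradiction. □

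*Remark 2* For $(k-1)$-connected polyhedral values, the fixed point statement therefore holds for all $k$ and all $n\le km$ if and only if $m$ is a prime power. We do not know whether, for $k=1$, it holds for every $m\ge n$.

## 4 Subdifferential of the sup-function

Fix an open set $\Omega\subset\mathbb R^n$ and consider the condition

$$(C_{k,r})\qquad \partial f(x)=D(x)^{[r]}\quad\text{for all }x\in\Omega\text{ with }\dim\partial f(x)\le k .$$

We first give two sufficient conditions for $r=1$. We then show that the formula propagates to higher dimensions. The next lemma forces the point provided by Theorem 1 to be a prescribed one.

**Lemma 1** *Let $v\in\partial f(\bar x)$, and let $L$ be the linear subspace parallel to the affine hull of $\partial f(\bar x)$. Let $C$ be a closed ball of $\bar x+L$ with center $\bar x$ and positive radius. If $x\in C$, $w\in\partial f(x)$, and*

$$v-w-(x-\bar x)\in N(C,x),$$

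*then $x=\bar x$ and $w=v$.*

*Proof.* Testing the inclusion at $\bar x$ gives $\langle v-w,\bar x-x\rangle+\|\bar x-x\|^2\le0$. The first term is nonnegative by monotonicity, so $x=\bar x$. Then $v-w\in L\cap N(C,\bar x)=L\cap L^\perp=\{0\}$. □

The following proposition is analogous to the fact that tight polyhedra contain skeleta of their convex hulls; see [17].

**Proposition 1** *If, for some prime $p$, all the sets $I(x)$, $x\in\Omega$, are acyclic below $k$ mod $p$, then $(C_{k,1})$ holds.*

*Proof.* Let $\bar x\in\Omega$, $\dim\partial f(\bar x)\le k$, and $v\in\partial f(\bar x)$. Choose $C\subset\Omega$ as in Lemma 1, and let $Z$ be the part of $\mathcal Z$ over $C$. Its fiber over $x$ maps onto $I(x)$ with convex fibers. By (T1), it is acyclic below $k$.

Apply Theorem 1 with $q=1$ and $h(x,i,w)=v-w-(x-\bar x)$. Lemma 1 gives $v\in D(\bar x)$. □

For closed $V\subset I$, put $f_V:=\max_{i\in V}f_i$, with $f_\emptyset:=-\infty$. We say that there is a *spurious peak* at $x$ if some closed $V\subset I$ satisfies

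$$f_{\operatorname{bd}V}(x)<f_V(x)<f(x).$$

There is none if every local maximizer of $i\mapsto f_i(x)$ is global. There is also none if all superlevel sets of this function are connected.

**Proposition 2** *If there is no spurious peak at any point of $\Omega$, then $(C_{1,1})$ holds.*

*Proof.* Otherwise, for some $\bar x\in\Omega$, the set $\partial f(\bar x)$ is a segment containing a point $v\notin D(\bar x)$. Let $e$ be its direction. By (2), both endpoints belong to $D(\bar x)$.

Each convex set $\partial f_i(\bar x)$, $i\in I(\bar x)$, lies on one side of $v$. According to the sign of $\langle w-v,e\rangle$ on it, $I(\bar x)$ splits into disjoint nonempty sets $I^-$ and $I^+$. They are compact, since the fiber of $\mathcal Z$ over $\bar x$ is compact.

Let $V$ be a closed neighborhood of $I^-$ disjoint from $I^+$. Then $f_{\operatorname{bd}V}(\bar x)<f_V(\bar x)=f(\bar x)$. Applying (2) to $f_V$ and $f$ gives

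$$f_V'(\bar x;e)<\langle v,e\rangle<f'(\bar x;e).$$

So there is a spurious peak at $\bar x+te$ for small $t>0$. □

**Theorem 3 (Propagation of the subdifferential formula)** *For all positive integers $k,r,m$, condition $(C_{k,r})$ implies $(C_{km,rm})$.*

*Proof.* By induction over the prime factors of $m$, it suffices to treat a prime $m=p$.

Let $\bar x\in\Omega$, $d:=\dim\partial f(\bar x)\le kp$, and $v\in\partial f(\bar x)$. The case $d\le k$ is immediate, so assume $d>k$. Choose $L$ and $C\subset\Omega$ as in Lemma 1, and orthonormal coordinates in which $\bar x=0$ and $L=\mathbb R^d\times\{0\}$.

For small $\delta>0$, let $K_\delta$ be the set of points of $L$ with at most $k$ coordinates outside $\delta\mathbb Z$. It is a countable union of $k$-dimensional affine subspaces. By the dimension bound for (3), the projection of $\Sigma_k$ along any of them is a null set in $\mathbb R^{n-k}$. Hence there is $a_\delta\in\mathbb R^n$ such that

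$$\|a_\delta\|\le\delta,\qquad (a_\delta+K_\delta)\cap\Sigma_k=\emptyset .\tag{7}$$

Consider the compact set

$$Z_\delta:=\{(x,y,w):x\in C,\ y\in K_\delta,\ \|y-x\|_\infty\le\delta,\ w\in\partial f(y+a_\delta)\}.$$

We claim that its fiber over each $x\in C$ is acyclic below $k$ mod $p$. Let $Q:=\{y\in L:\|y-x\|_\infty\le\delta\}$, and let $Q'$ be the largest box in $Q$ whose coordinate intervals have endpoints in $\delta\mathbb Z$.

Moving each point of $Q$ linearly to its nearest point in $Q'$ leaves its coordinates in $\delta\mathbb Z$ unchanged. So $K_\delta\cap Q$ deformation retracts onto $K_\delta\cap Q'$, which is the $k$-skeleton of a subdivided box. The fiber of $Z_\delta$ maps onto $K_\delta\cap Q$ with convex fibers, and (T1) proves the claim.

Apply Theorem 1 with $q=p$ and $h(x,y,w)=v-w-x$. We obtain points $(x_\delta,y_{\delta j},w_{\delta j})\in Z_\delta$, $1\le j\le p$, such that

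$$v-\frac1p\sum_jw_{\delta j}-x_\delta\in N(C,x_\delta).$$

For small $\delta$, the points $y_{\delta j}+a_\delta$ lie in $\Omega$. By (7) and $(C_{k,r})$, we have $w_{\delta j}\in D(y_{\delta j}+a_\delta)^{[r]}$.

Let $\delta\to0$ along a sequence on which all these points converge. The graphs of $D^{[r]}$ and $N(C,\cdot)$ are closed. We thus get $x\in C$ and $w\in D(x)^{[rp]}\subset\partial f(x)$ with $v-w-x\in N(C,x)$. By Lemma 1, $v=w\in D(\bar x)^{[rp]}$. □

In particular, under the assumption of Proposition 1, or of Proposition 2 with $k=1$,

$$\partial f(x)=\bigcup_{i_1,\dots,i_m\in I(x)}\frac1m\sum_{j=1}^m\partial f_{i_j}(x)\qquad(x\in\Omega,\ km\ge n).\tag{8}$$

Formula (8) lies between Corollaries 3 and 5 of [9]. It involves neither a convex hull nor a hypothesis on the conjugates.

## 5 Stable strong duality for constrained robust sums

### 5.1 Exact duality

**Theorem 4 (Stable strong duality)** *Assume (H). Let $A$ be nonempty, closed and convex, and let one of the following hold:*

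*(a) for some prime $p$, all the sets $I(x)$, $x\in\operatorname{ri}A$, are acyclic below $k$ mod $p$;*

*(b) $k=1$ and there is no spurious peak at any point of $\operatorname{ri}A$.*

*Then, for every positive integer $m$ with $km\ge\dim A$,*

$$\inf(\mathrm{RP}^m_{x^*})=\max(\mathrm{RD}^m_{x^*})\qquad\text{for all }x^*\in\mathbb R^n .$$

*Proof.* Restricting the functions to the affine hull of $A$ preserves the assumptions. So we may suppose that $\dim A=n$ and take $\Omega=\operatorname{int}A$. Formula (8) holds on $\Omega$. By Property 1, the gap is zero on each nonempty compact convex subset of $\Omega$. Exhaust $\Omega$ by such sets and apply Property 2. □

We now drop all assumptions beyond (H) and define two integers:

- $m^*$ is the least $m$ for which stable strong duality holds with $A=\mathbb R^n$;
- $r^*$ is the least $r$ such that $\partial f(x)=D(x)^{[r]}$ whenever $\partial f(x)$ is a segment.

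Either is $+\infty$ if no such integer exists. Computing $r^*$ involves only sums of compact subsets of a line.

**Theorem 5 (Characterization of stable strong duality for large $m$)** *Under (H),*

$$r^*\le m^*\le n\,r^* .$$

*Moreover, the following statements are equivalent:*

*(i) Stable strong duality holds for $A=\mathbb R^n$ and some $m$.*

*(ii) $r^*<+\infty$.*

*(iii) For all sufficiently large $m$, stable strong duality holds for every nonempty closed convex $A$.*

*In that case, (iii) holds for all $m\ge nr^*$.*

*Proof.* $[(i)\Rightarrow(ii)]$ Property 1 gives $r^*\le m^*$.

$[(ii)\Rightarrow(iii)]$ Condition $(C_{1,r^*})$ holds on $\Omega=\mathbb R^n$. By Theorem 3, $\partial f(x)=D(x)^{[nr^*]}$ for all $x$. By (2) and (1), with $l=nr^*$, we get $\partial f(x)=D(x)^{[m]}$ for every $m\ge nr^*$. Properties 1 and 2 give (iii) for these $m$. In particular, $m^*\le nr^*$.

$[(iii)\Rightarrow(i)]$ This is immediate. □

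### 5.2 A bound on the duality gap

The estimates of [24, 3] measure how far a set is from being convex. In the next estimate, only the depth of the passes between worst-case indices matters.

**Theorem 6 (Mountain-pass bound)** *Assume (H), with $i\mapsto f_i(x)$ continuous for every $x$. Let $A$ be nonempty, closed and convex, and let $\beta\ge0$. Suppose that, for each $x\in A$, the set $I(x)$ lies in one connected component of*

$$I_\beta(x):=\{i\in I:f_i(x)\ge f(x)-\beta\}.$$

*If $q\ge\dim A$ is a prime power, the gap is at most $q\beta$ for all $m\ge q$ and all $x^*$.*

*Proof.* By restriction to the affine hull and Property 2, we may assume that $n\le q$ and that $A$ is compact. The function $(i,x)\mapsto f_i(x)$ is jointly continuous [21, Theorem 10.7]. Hence $(i,x)\mapsto\partial f_i(x)$ is locally bounded and has closed graph.

Let $J(x)$ be the component of $I_\beta(x)$ containing $I(x)$. We check that $J$ has closed graph. Let $x_l\to x$ and $i_l\to i$, with $i_l\in J(x_l)$. A subsequence of $J(x_l)$ converges in the Hausdorff metric. The limit is connected, lies in $I_\beta(x)$, meets $I(x)$, and contains $i$. So $i\in J(x)$.

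It follows that

$$Z:=\{(x,i,w):x\in A,\ i\in J(x),\ w\in\partial f_i(x)\}$$

is compact, with connected fibers over $A$.

First let $m=q$. Theorem 1, with $h(x,i,w)=x^*/q-w$, gives $x\in A$ and $i_1,\dots,i_q\in J(x)$ such that $x$ minimizes $\sum_jf_{i_j}-x^*$ on $A$. This minimum is at least

$$qf(x)-q\beta-\langle x^*,x\rangle\ge\inf(\mathrm{RP}^q_{x^*})-q\beta .$$

Now let $m>q$, and let $\bar x$ solve $(\mathrm{RP}^m_{x^*})$. By (1) and (2), we can write

$$x^*=y^*+\sum_{j=q+1}^mw_j,$$

where $y^*\in q\partial f(\bar x)+N(A,\bar x)$, $w_j\in\partial f_{i_j}(\bar x)$ and $i_j\in I(\bar x)$. Then $\bar x$ solves $(\mathrm{RP}^q_{y^*})$. By the first case, there are $i_1,\dots,i_q$ with

$$\sum_{j=1}^qf_{i_j}(u)-\langle y^*,u\rangle\ge qf(\bar x)-\langle y^*,\bar x\rangle-q\beta\qquad(u\in A).$$

Adding the inequalities $f_{i_j}(u)-\langle w_j,u\rangle\ge f(\bar x)-\langle w_j,\bar x\rangle$ for $j>q$ completes the proof. □

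**Corollary 3 (Distinct indices)** *Assume in addition that $I$ has no isolated point, that $i\mapsto f_i(x)$ is continuous for every $x$, and that $A$ is bounded. Then Theorems 4 and 6 hold for the $\mathcal H_m$-robust sum without repetitions, with the dual maximum replaced by a supremum.*

*Proof.* Tuples with distinct entries are dense in $I^m$, and $(i,x)\mapsto f_i(x)$ is uniformly continuous on $I\times A$. So forbidding repetitions changes neither the primal nor the dual value. □

We finish with three examples showing that the bounds are attained.

*Example 1 (The threshold in Theorem 4).* Let $km<n$, and let $I=K$ be the $k$-skeleton of the shifted cube in the proof of Theorem 2(a). Take $f_y(x)=\langle y,x\rangle$, $A$ the unit ball, and $x^*=0$.

The active sets are acyclic below $k$. For $k=1$ all superlevel sets are connected, so there are no spurious peaks. The primal value is $0$, whereas the dual value is $-\min\|y_1+\dots+y_m\|<0$.

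*Example 2 (The factor in Theorem 5).* Given a positive integer $r$, put $a=1/(r+1)$ and $M=[0,a]\cup[1-a,1]$. Let $I$ consist of the points of $M^n$ with at most one coordinate outside $\{0,1\}$, and let $f_y(x)=\langle y,x\rangle$.

When $\partial f(x)$ is a segment, it is an edge of $[0,1]^n$, and $D(x)$ is a copy of $M$. A sum of $s$ copies of $M$ is an interval exactly when $sa\ge1-a$. Hence $r^*=r$.

Let $c=(r-\frac12)a<1-a$. If $\partial f(0)=D(0)^{[m]}$, then $c\mathbf 1$ is a sum of $m$ points of $I$. Each summand has all its coordinates in $[0,a]$, so at most one of them is nonzero. Each coordinate of $c\mathbf 1$ requires at least $r$ summands. Therefore $m\ge nr$, and $m^*=nr^*$.

*Example 3 (The constant in Theorem 6).* Let $I$ be the $1$-skeleton of $[0,1]^n$, and put

$$f_y(x)=\langle y,x\rangle-2\beta\sum_{l=1}^n\operatorname{dist}(y_l,\mathbb Z).$$

The edges of the face exposed by $x$ lie in $I_\beta(x)$, so Theorem 6 applies. Take $A=\mathbb R^n$ and $x^*=\frac12\mathbf 1$. The primal value is $0$.

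A tuple has finite dual value only if its sum is $\frac12\mathbf 1$. By subadditivity of the distance to $\mathbb Z$, that value is then at most $-n\beta$. Thus, when $n$ is a prime power, the gap equals $n\beta$ for every $m\ge n$.
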